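\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathbb{V}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}

\title{Scaling Laws of Covert Communication over Fading Channels When the Warden Does Not Know the Noise Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a static channel, a warden who is uncertain about his noise power cannot prevent covert communication at a positive rate. We determine what happens when a codeword of length $n$ spans $M\to\infty$ fading blocks of length $B$. The warden has one antenna, sees only these $n$ samples, knows neither the noise power nor the fading coefficients, and uses an optimal detector. The legitimate users share an unlimited key, and the receiver knows its own fading. For every continuous fading power distribution with finite moments, the covert throughput is $\Theta(\sqrt n\,M^{(\ell-1)/(2\ell)})$, where $\ell$ is the first order at which no input can give a faded block the energy moments of Gaussian noise. The throughput is $\Theta(n)$ if and only if no such order exists. For finite $\ell$ we also find the exact constant, except in a boundary case. Rayleigh fading with $B\ge2$ gives $\Theta(n^{3/4}B^{-1/4})$. Nakagami-$m$ fading allows a positive rate exactly when $B\le m$. Rician fading with fixed $B\geq2$ gives infinitely many exponents as the Rice factor varies, but never a positive rate. For Rayleigh fading, we also find the order of the throughput when the receiver does not know its channel, and under Gauss--Markov and Clarke correlation.
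\end{abstract}

\section{Introduction}

In covert communication, Alice sends a message to Bob while a warden, Willie, tries to decide whether she is transmitting at all. On additive white Gaussian noise (AWGN) channels, the number of bits she can send in $n$ channel uses is of order $\sqrt n$ \cite{bash}. This square root law also holds under fast Rayleigh fading \cite{tsb}, where its constant is now known in closed form \cite{qi}. Ramtin, Goeckel, and Towsley \cite{ramtin} asked whether block fading could change the exponent. They showed that Rayleigh fading does not, however the number of blocks grows. They also showed by example that the power detector is suboptimal, and they proposed Rician, Nakagami, and temporally correlated fading for further study.

The converse of \cite{ramtin} requires Willie to know his noise power to within $\mcO(1/\sqrt n)$. Real receivers have calibration errors, which lead to the SNR wall of Tandra and Sahai \cite{tandra}. Noise uncertainty is therefore a standard route to a positive covert rate. Lee et al.\ \cite{lee} and He et al.\ \cite{he} obtain such rates against a power detector. Sobers et al.\ \cite{sobers} create the uncertainty with a jammer and show that constant power is covert against every detector, for AWGN channels and for a fixed number of fading blocks. Hayashi and V\'azquez-Castro \cite{hayashi} exploit the same uncertainty on a static channel with nearly Gaussian signals. Two limitations are known. Willie can often restore the square root law if he observes other slots with the same noise power \cite{goeckel16}, and the throughput depends on how often the background itself changes \cite{goeckel18}.

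These works leave open the case in which the unknown noise power is constant and Alice's own channel fades many times. Her signal then carries the fluctuations of the fading, which no constant noise level can explain. On the other hand, she can vary her power between blocks to make the faded signal look more like noise. We solve this problem with matching achievability and converse results, the latter over all codes.

Suppose that there are $M\to\infty$ blocks of length $B$, that only Bob has channel knowledge, and that the fading power $X$ at Willie has a continuous distribution with finite moments. Let $\ell$ be the smallest integer for which no nonnegative $R$ independent of $X$ gives $RX$ the first $\ell$ moments of the energy of a Gaussian noise block. Theorems~\ref{th:ach} and~\ref{th:con} show that the covert throughput is
\[
\Theta\big(\sqrt n\,M^{(\ell-1)/(2\ell)}\big),
\]
and that it is $\Theta(n)$ if $\ell=\infty$. For finite $\ell$ the leading constants match, except in a boundary case where we obtain only the order.

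For Rayleigh fading with $B\ge2$, the throughput is $\Theta(\sqrt n\,M^{1/4})$. Thus a polynomial gain of the kind contemplated in \cite{ramtin} does occur once the noise power is uncertain, but the positive rate predicted by a power detector analysis does not. The exponent also depends on the fading law, and we work out this dependence for Nakagami and Rician fading. For Rayleigh fading we then remove Bob's channel knowledge (Theorem~\ref{th:nc}) and, separately, the block structure (Theorem~\ref{th:corr}).

Several of our tools have a history. Moment matching and Hankel determinants are standard in the study of mixtures with unknown variance \cite{lindsay,wuyang}, and moment-matched constellations appear in \cite{wuverdu}. Our detector is a smooth test in the sense of Neyman \cite{neyman}. Its second-order component is essentially the spectral kurtosis statistic of radio astronomy \cite{nita}. The converse follows the usual plan for variational distance \cite{tb}: one test is shown to detect every codeword of large energy. The main difficulty here is that this test must work without the noise power and for every allocation of energy among the blocks.

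Section~II gives the model. Section~III states and proves the results, Section~IV evaluates them in examples, and Section~V concludes.

\section{Problem Definition and Framework}

\subsection{System Overview}

A codeword $\bv f=(\bv f_1,\dots,\bv f_M)$ consists of $M=M(n)$ blocks $\bv f_k\in\mathbb C^B$, where $B=B(n)=n/M$. As in \cite{ramtin}, $M\to\infty$ at an arbitrary rate. In block $k$, Willie and Bob receive
\[
\bv Z_k=h_k\bv f_k+\sqrt S\,\bv N_k,\qquad \bv V_k=g_k\bv f_k+\sigma_b\bv N'_k ,
\]
where $\bv N_k,\bv N_k'\sim\CN(0,\bv I_B)$. Path losses are absorbed into the noise powers. Each of the sequences $(h_k)$ and $(g_k)$ is i.i.d.\ with a fixed law, unit second moment, and all moments finite. We write $X_k=|h_k|^2$ and assume that its distribution has no atoms. Rayleigh, Rician, Nakagami, and lognormal fading all qualify.

Willie's noise power $S$ is drawn once per codeword from a fixed density supported in $[s_-,s_+]\subset(0,\infty)$. This includes the bounded uncertainty model of \cite{he}. It also describes what Willie sees under the AWGN jamming strategy of \cite{sobers}. The fading sequences, the noises, $S$, and $\bv f$ are mutually independent.

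All distributions are public. Neither Alice nor Willie knows $S$ or any fading coefficient, and Willie observes only $\bv Z_1,\dots,\bv Z_M$. Bob knows $(g_k)$, except in Section~\ref{sec:nc}. Alice and Bob share an unlimited secret key, which they may use to select the codebook. No power constraint is imposed.

\subsection{Covert Throughput and Objectives}

Under $\mathrm H_0$, Alice is silent and $\bv f=0$. Under $\mathrm H_1$, she sends a uniform message from a set of size $e^{L_n}$, so information is measured in nats. Let $\P_0$ and $\P_1$ be the resulting laws of Willie's observation, and let $\P_{0|s}$ and $\P_{1|s}$ be these laws when the noise power is $s$.

Fix $\epsilon\in(0,1)$. A sequence of codes is \emph{covert} if, for all large $n$, the false alarm and missed detection probabilities of every test satisfy $\P_{FA}+\P_{MD}\ge1-\epsilon$. Equivalently, $\TV(\P_0,\P_1)\le\epsilon$, where $\TV$ is total variation distance. The sequence is \emph{reliable} if Bob's average error probability tends to zero. We call $L_n$ \emph{achievable} if both conditions can be met. The throughput is $\Theta(a_n)$ if, for some constants $c,C>0$, $ca_n$ is achievable and every achievable $L_n$ is eventually at most $Ca_n$.

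Constants may depend on $\epsilon$ and on the fixed distributions, but not on $n$ or the codeword. We use $\mcO_P$ and $o_P$ for orders in probability, and $\Phi$ for the standard normal distribution function.

\section{Main Results}

We first define the quantity that determines the exponent. We then prove the lower and upper bounds, apply them to the standard fading laws, and treat two extensions.

\subsection{Preliminaries}

The energy $\|\bv N_k\|^2$ has the $\mathrm{Gamma}(B)$ law, whose $j$th moment is $(B)_j=B(B+1)\cdots(B+j-1)$. Put $\mu_j=(B)_j/\E X^j$ and define
\begin{equation}\label{eq:ell}
\ell=\min\{j:\text{ no random variable }R\ge0\text{ has }\E R^i=\mu_i\text{ for all }1\le i\le j\},
\end{equation}
with $\ell=\infty$ if the set is empty. Always $\ell\ge2$. Moreover, $\ell=2$ exactly when $\mu_2<\mu_1^2$, that is, when $B\var X>1$.

We assume from now on that either $B$ is constant or $B(n)\var X>1$ for all $n$, so that $\ell$ does not depend on $n$. Every sequence $B(n)$ splits into finitely many subsequences of these two types.

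We use three standard facts about laws on $[0,\infty)$; see \cite{schmudgen}.
\begin{itemize}
\item[(F1)] Any finite list of finite moments of a law is shared by a finitely supported law.
\item[(F2)] A sequence of laws with bounded $j$th moments has a weakly convergent subsequence. Along it the moments of order below $j$ converge, and the $j$th moment of the limit is at most the lower limit of the $j$th moments.
\item[(F3)] Let $\mathcal H_{2i}=\det(\mu_{a+b})_{a,b=0}^i$ and $\mathcal H_{2i+1}=\det(\mu_{a+b+1})_{a,b=0}^i$. The numbers $\mu_1,\dots,\mu_j$ are the moments of a law if $\mathcal H_1,\dots,\mathcal H_j>0$, and are not if $\mathcal H_j<0$.
\end{itemize}

For $\ell<\infty$, let $R_*$ minimize $\E R^\ell$ subject to $R\ge0$ and $\E R^i=\mu_i$ for $i<\ell$. By (F1) and (F2), a finitely supported minimizer exists. Set
\[
\gamma=\E R_*^\ell\,\E X^\ell-(B)_\ell,\qquad \kappa=\frac{|\gamma|}{\sqrt{\ell!\,(B)_\ell}} .
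\]
By \eqref{eq:ell}, $\gamma\ne0$. If $\ell=2$, then $R_*=B$ and $\gamma=B(B\var X-1)>0$. In all cases $R_*\le C_0B$ for a constant $C_0$, and $\kappa=\Theta(B^{\ell/2})$.

The function $\Psi(\theta)=\E[2\Phi(\theta/(2S^\ell))-1]$ increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. Define $\theta_\epsilon$ by $\Psi(\theta_\epsilon)=\epsilon$, and let
\begin{equation}\label{eq:Lstar}
p_\theta=\Big(\frac{\theta}{\kappa\sqrt M}\Big)^{1/\ell},\qquad
L_n^*=\frac{n\,p_{\theta_\epsilon}}{\sigma_b^2}=\Theta\big(\sqrt n\,M^{(\ell-1)/(2\ell)}\big).
\end{equation}

Both bounds use the monic Laguerre polynomials and their normalized versions,
\[
Q_j(t;v)=\sum_{i=0}^j\binom ji\frac{(B)_j}{(B)_i}(-v)^{j-i}t^i,\qquad q_j(t;v)=\frac{Q_j(t;v)}{\sqrt{j!\,(B)_j}} .
\]

\begin{lemma}\label{lem:lag}
\begin{itemize}
\item[(a)] The functions $v^{-j}q_j(\cdot\,;v)$, $j\ge0$, form an orthonormal basis for the law of $v\|\bv N_k\|^2$.
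\item[(b)] $Q_j(t;v+u)=\sum_{i=0}^j\binom ji\frac{(B)_j}{(B)_i}(-u)^{j-i}Q_i(t;v)$.
\item[(c)] If $T=\|\bv a+\sqrt s\,\bv N_k\|^2$ for a fixed vector $\bv a$, then $\E\, q_j(T;s+u)=q_j(\|\bv a\|^2;u)$.
\item[(d)] For fixed $j$, $q_j(t;v)$ is a polynomial of degree $j$ in $v$ and $(t-Bv)/\sqrt B$ whose coefficients are bounded uniformly in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) and the recurrence $Q_{j+1}=(t-(B+2j)v)Q_j-j(B+j-1)v^2Q_{j-1}$ are classical \cite[Ch.~5]{szego}. Dividing the recurrence by $B^{(j+1)/2}$ gives (d). The generating function is
\[
\mathcal G(x;t,v)=\sum_{j\ge0}Q_j(t;v)\frac{x^j}{j!}=(1+vx)^{-B}e^{tx/(1+vx)} .
\]
Part (b) follows from $\mathcal G(x;t,v+u)=(1+ux)^{-B}\mathcal G(x/(1+ux);t,v)$. For (c), the formula $\E e^{zT}=(1-zs)^{-B}e^{z\|\bv a\|^2/(1-zs)}$ gives $\E\,\mathcal G(x;T,s+u)=\mathcal G(x;\|\bv a\|^2,u)$ for small $x$.
\end{proof}

The variable $(\|\bv N_k\|^2-B)/\sqrt B$ has exponential tails uniformly in $B$. By (d), every moment of $q_j(v\|\bv N_k\|^2;v)$ is therefore bounded uniformly in $B$ when $v$ is bounded.

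\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{th:ach}
Under the model of Section~II, if $\ell<\infty$, then $(1-\delta)L_n^*$ is achievable for every $\delta\in(0,1)$. If $\ell=\infty$, then $cn$ is achievable for some $c>0$.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $p$ be bounded with $np\to\infty$, and let $R/B\geq0$ have mean one and bounded moments of every order. The key specifies i.i.d.\ copies $R_1,\dots,R_M$ of $R$, common to all codewords. For each message it also specifies independent vectors $\bv u_1,\dots,\bv u_M$, uniform on the unit sphere of $\mathbb C^B$. The codeword is $\bv f_k=\sqrt{pR_k}\,\bv u_k$.

\emph{Reliability.} Let $E_n=np/\sigma_b^2$ and $a_k=R_k|g_k|^2/B$. Bob gives each codeword the score
\[
\Xi=\frac{2}{\sigma_b^2}\sum_k\mathrm{Re}\langle g_k\bv f_k,\bv V_k\rangle .
\]
Since $M^{-1}\sum_ka_k\to1$ in probability, the transmitted codeword has $\Xi=(2+o_P(1))E_n$.

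A uniform unit vector satisfies $\E e^{2\mathrm{Re}\langle\bv u,\bv w\rangle}\le e^{\|\bv w\|^2/B}$. Hence, for any other codeword,
\[
\log\E\big[e^{\Xi}\,\big|\,(R_k,g_k,\bv V_k)_k\big]\le\frac{E_n}{M}\sum_k\frac{a_k\|\bv V_k\|^2}{B\sigma_b^2}
=E_n\Big(1+\frac{p\,\E a_1^2}{\sigma_b^2}+o_P(1)\Big),
\]
where the last step is Chebyshev's inequality. Bob looks for the unique codeword with score above $(2-\delta'/3)E_n$. By Markov's inequality and the union bound, he decodes reliably whenever
\begin{equation}\label{eq:rel}
L_n\le(1-\delta'-Cp)\,np/\sigma_b^2 .
\end{equation}
Here $\delta'>0$ is arbitrary and $C$ is an upper bound on $\E a_1^2/\sigma_b^2$.

\emph{Covertness.} We compare transmission at noise power $S$ with silence at noise power $S+p$:
\begin{equation}\label{eq:tri}
\TV(\P_1,\P_0)\le\E\,\TV(\P_{1|S},\P_{0|S+p})+\TV(\text{law of }S+p,\ \text{law of }S).
\end{equation}
The last term tends to zero as $p\to0$, because translation is continuous in $L^1$.

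If $\ell=\infty$, then (F2) gives an $R$ with $\E R^j=\mu_j$ for all $j$. The Gamma law is determined by its moments, so $RX\sim\mathrm{Gamma}(B)$ and $h_k\bv f_k\sim\CN(0,p\bv I_B)$. The first term of \eqref{eq:tri} is then zero, and a small constant $p$ proves the claim.

Now let $\ell<\infty$. Take $R=R_*$ and $p=p_\theta$ with $0<\theta<\theta_\epsilon$. Then $\tau:=p\sqrt B=\Theta(M^{-1/(2\ell)})$. Fix $s$ and put $v=s+p$.

Replace $X$ by $\tilde X=\min(X,M^\eta)$, where $\eta=1/(4\ell(\ell+1))$. Since all moments of $X$ are finite, this changes $\P_{1|s}$ by at most $M\P(X>M^\eta)=o(1)$ in total variation. It changes each fixed moment of $X$ by $o(1/M)$.

Willie's blocks are i.i.d.\ and isotropic. The density of one block relative to $\CN(0,v\bv I_B)$ is thus a function $\Lambda(T)$ of its energy $T$. This function is bounded, since the signal is bounded and $v>s$. By Lemma~\ref{lem:lag}(a) and (c),
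\begin{equation}\label{eq:exp}
\Lambda(T)=1+\sum_{j\ge1}c_jv^{-2j}q_j(T;v),\qquad c_j=p^j\,\E\, q_j(R_*\tilde X;1),
\end{equation}
with convergence in $L^2$.

The first $\ell-1$ moments of $R_*X$ are those of $\mathrm{Gamma}(B)$. So $\E Q_j(R_*X;1)$ equals $0$ for $1\le j<\ell$ and equals $\gamma$ for $j=\ell$. For $j\le\ell$, the truncation changes $c_j$ by $o(\tau^j/M)$. Therefore
\[
c_j=o(M^{-1/2})\quad(j<\ell),\qquad c_\ell=(\pm\theta+o(1))M^{-1/2}.
\]
For the remaining terms, use $|Q_j(y;1)|\le(B)_j(1+y/B)^j$ for $y\geq0$, together with $(B)_j/j!\le B^j$. These give
\[
\sum_{j>\ell}c_j^2v^{-2j}\le\sum_{j>\ell}\Big(\frac{\tau(1+C_0M^\eta)}{s_-}\Big)^{2j}=o(1/M).
\]

Thus, under $\P_{0|v}$, the variable $W_k=\Lambda(\|\bv Z_k\|^2)-1$ equals $\pm\theta M^{-1/2}v^{-2\ell}q_\ell(\|\bv Z_k\|^2;v)$ plus a centered remainder of variance $o(1/M)$. Put $a=\theta/s^\ell$. Since $q_\ell$ has a bounded fourth moment, $\sum_kW_k$ converges in law to $\mathcal N(0,a^2)$, while $\sum_kW_k^2\to a^2$ and $\max_k|W_k|\to0$ in probability. The log-likelihood ratio $\sum_k\log(1+W_k)$ therefore converges in law to $\mathcal N(-a^2/2,a^2)$. It follows that
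\[
\TV(\P_{1|s},\P_{0|v})=\E\Big(1-\prod_k(1+W_k)\Big)_++o(1)\longrightarrow2\Phi(a/2)-1 .
\]
By bounded convergence, the right side of \eqref{eq:tri} tends to $\Psi(\theta)<\epsilon$. Taking $\theta$ close to $\theta_\epsilon$ and $\delta'$ small in \eqref{eq:rel} completes the proof.
\end{proof}

\subsection{Converse (Upper Bound)}

\begin{theorem}[Upper bound]\label{th:con}
Under the model of Section~II, let $L_n$ be achievable.
\begin{itemize}
\item[(i)] If $\ell<\infty$, then $L_n=\mcO(L_n^*)$.
\item[(ii)] If $\ell<\infty$ and $\gamma>0$, then $L_n\le(1+o(1))L_n^*$.
\item[(iii)] If $\ell=\infty$, then $L_n=\mcO(n)$.
\end{itemize}
Willie can enforce these bounds without knowing the code or $\P_1$.
\end{theorem}

We need two lemmas. Let $\mcD(\bv f)$ be the relative entropy of Bob's observation when $\bv f$ is sent, with respect to his observation under silence. When Bob knows his fading, $\mcD(\bv f)=\|\bv f\|^2/\sigma_b^2$.

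\begin{lemma}\label{lem:bob}
For a reliable sequence of codes with $L_n\to\infty$ and any $\delta\in(0,1)$, the transmitted codeword satisfies $\mcD(\bv f)\ge(1-\delta)L_n$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $\imath$ be Bob's log-likelihood ratio for the transmitted codeword against silence, and let $t=(1-\delta/2)L_n$. A decoder that observes only silence is correct with probability $e^{-L_n}$. A change of measure therefore gives
\[
\P(\text{correct decoding},\ \imath\le t)\le e^{t-L_n}\to0 .
\]
By reliability, $\P(\imath\le t)\to0$. On the other hand, $\E[\imath_+\mid\bv f]\le\mcD(\bv f)+1$. If $\mcD(\bv f)<(1-\delta)L_n$, Markov's inequality gives $\P(\imath\le t\mid\bv f)\ge\delta/3$ for large $n$. Such codewords must have vanishing probability.
\end{proof}

The second lemma shows that every energy allocation leaves a trace in one of the first $\ell+1$ moments. For a codeword, let
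\[
r_k=\|\bv f_k\|^2,\qquad p=\frac1n\sum_kr_k,\qquad\tau=p\sqrt B,\qquad d_j=\frac1M\sum_k\E\, q_j(r_kX;p).
\]
Note that $d_1=0$.

\begin{lemma}\label{lem:mom}
Let $\ell<\infty$.
\begin{itemize}
\item[(a)] There is $c>0$ such that every codeword satisfies $\max_{2\le j\le\ell+1}|d_j|\ge c\min(\tau,1)^\ell$.
\item[(b)] If $\gamma>0$ and a sequence of nonzero codewords has $d_j=o(p^j)$ for $2\le j<\ell$, then $\liminf d_\ell/(\kappa p^\ell)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Direct calculation gives
\begin{equation}\label{eq:d2}
\sqrt{2B(B+1)}\;d_2=\frac{\E X^2}{M}\sum_kr_k^2-B(B+1)p^2 .
\end{equation}
If $\ell=2$, Jensen's inequality gives $d_2\ge\kappa p^2$, which proves both parts.

Otherwise $B$ is constant. We may assume $p>0$. Let $R=r_k/p$ for a uniformly random index $k$. Lemma~\ref{lem:lag}(b) with $v=p$ and $u=-p$ yields
\begin{equation}\label{eq:inv}
\E R^j\,\E X^j-(B)_j=\sum_{i=2}^j\binom ji\frac{(B)_j}{(B)_i}\sqrt{i!\,(B)_i}\;p^{-i}d_i .
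\end{equation}
Under the assumption of (b), $\E R^j\to\mu_j$ for $j<\ell$. By (F2) and the definition of $R_*$, $\liminf\E R^\ell\ge\E R_*^\ell$. Equation \eqref{eq:inv} with $j=\ell$ now proves (b).

Suppose that (a) fails, and put $\bar p=\min(p,1)$. Then some sequence of codewords has $d_j=o(\bar p^{\,\ell})$ for $2\le j\le\ell+1$. By \eqref{eq:inv},
\begin{equation}\label{eq:close}
\E R^j=\mu_j+o(\bar p^{\,\ell-j}),\qquad1\le j\le\ell+1 .
\end{equation}
By (F2), a subsequential limit $R_\infty$ has $\E R_\infty^j=\mu_j$ for $j<\ell$ and $\E R_\infty^\ell\le\mu_\ell$. The last inequality is strict, by \eqref{eq:ell}.

The vectors of the first $\ell$ moments of laws on $[0,\infty)$ form a convex set that does not contain $(\mu_1,\dots,\mu_\ell)$. Separation gives a nonzero polynomial
\[
w(x)=\sum_{j=1}^\ell\alpha_j(x^j-\mu_j)\ge0\qquad(x\ge0).
\]
Here $\alpha_\ell\ge0$, and $0\le\E w(R_\infty)=\alpha_\ell(\E R_\infty^\ell-\mu_\ell)$. Hence $\alpha_\ell=0$ and $w(R_\infty)=0$ almost surely.

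Multiply $w$ by a power of $x$ and a positive constant so that it is monic of degree $\ell-1$. It remains nonnegative and still vanishes at $R_\infty$. Comparing the moments of $R$ with those of $R_\infty$ through \eqref{eq:close}, we obtain
\[
\E w(R)=o(\bar p),\qquad\E[Rw(R)]\to\mu_\ell-\E R_\infty^\ell>0,\qquad\E[R^2w(R)]=\mcO(1/\bar p).
\]
This contradicts the Cauchy--Schwarz inequality $(\E[Rw(R)])^2\le\E w(R)\,\E[R^2w(R)]$.
\end{proof}

The separation step, applied to $R_*$ in place of $R_\infty$, shows that $\gamma<0$ is possible only if $(\mu_1,\dots,\mu_{\ell-1})$ lies on the boundary of the set of moment vectors. This is the boundary case in which we obtain the order but not the constant.

\begin{proof}[Proof of Theorem~\ref{th:con}]
Willie computes
\[
T_k=\|\bv Z_k\|^2,\qquad\hat S=\frac1n\sum_kT_k,\qquad U_j=\frac1{\sqrt M}\sum_kq_j(T_k;\hat S).
\]
Let $A$ be a large constant. For $\ell<\infty$, his basic test announces $\mathrm H_1$ if either of the following holds:
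\begin{itemize}
\item[(T1)] $\max_kT_k-\min_kT_k>\sqrt B\log^2M$;
\item[(T2)] $|U_j|>A$ for some $2\le j\le\ell+1$.
\end{itemize}
We condition on $S=s$ and study an arbitrary deterministic sequence of codewords, passing to subsequences when convenient. Since the sequence is arbitrary, the resulting bounds hold uniformly over codewords. All estimates are uniform in $s\in[s_-,s_+]$. Put $D_j=\sqrt M\,d_j$.

\emph{Step 1: A block of large energy is detected.} Suppose that the largest block energy, say $r_1$, exceeds $\sqrt B\log^3M$. The variable $T_k-Bs-r_kX_k$ has second moment $Bs^2+2sr_k=o(r_1^2)$. Hence
\[
(T_1-T_2)/r_1=X_1-(r_2/r_1)X_2+o_P(1).
\]
The distribution function of $X_1$ is uniformly continuous, and $X_1$ is independent of $X_2$. So $\P(|T_1-T_2|\le r_1/\log M)\to0$, and (T1) holds with probability tending to one.

\emph{Step 2: Expansion of the statistics.} Suppose instead that $b_k:=r_k/\sqrt B\le\log^3M$ for all $k$. The average of the $b_k$ is $\tau$, and $p\le\tau$. Below, $\lambda$ denotes a fixed power of $\log M$ that may increase from line to line. Let $v=s+p$ and
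\[
\tilde U_j=\frac1{\sqrt M}\sum_kq_j(T_k;v),\qquad U_j^0=\frac1{\sqrt M}\sum_kq_j(s\|\bv N_k\|^2;s).
\]
By Lemma~\ref{lem:lag}(c), $\E\tilde U_j=D_j$. For $j\ge1$, $U_j^0$ has mean zero and variance $s^{2j}$, and it is asymptotically normal by Lyapunov's theorem.

To compare the two sums, write
\[
\frac{T_k-Bv}{\sqrt B}-\frac{s\|\bv N_k\|^2-Bs}{\sqrt B}=b_kX_k-\tau+2\sqrt{s/B}\;\mathrm{Re}\langle h_k\bv f_k,\bv N_k\rangle .
\]
Each fixed $L^m$ norm of the right side is $\mcO(b_k+\tau+\sqrt{b_k})$. By Lemma~\ref{lem:lag}(d) and H\"older's inequality, the difference of the $k$th summands of $\tilde U_j$ and $U_j^0$ has second moment at most $\lambda(b_k+\tau)$. The blocks are independent, so
\begin{equation}\label{eq:tildeU}
\tilde U_j=D_j+U_j^0+\mcO_P(\lambda\sqrt\tau).
\end{equation}
In particular, $\tilde U_1=\sqrt n(\hat S-v)=\mcO_P(\lambda)$. Lemma~\ref{lem:lag}(b) with $u=\hat S-v$ gives
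\[
U_j=\tilde U_j+\sum_{i<j}c_{ji}\big(\tilde U_1/\sqrt M\big)^{j-i}\tilde U_i ,
\]
where $\tilde U_0=\sqrt M$ and the coefficients $c_{ji}$ are bounded uniformly in $B$. Thus, for $j\ge2$,
\begin{equation}\label{eq:U}
U_j=D_j+U_j^0+\mcO_P\Big(\lambda\sqrt\tau+\frac{\lambda}{\sqrt M}\big(1+\max_{1\le i<j}|D_i|\big)\Big).
\end{equation}

\emph{Step 3: The remainder is negligible.} Suppose that $|D_j|>M^{1/4}$ for some $2\le j\le\ell+1$, and take the smallest such $j$. Then \eqref{eq:U} gives $U_j=D_j+\mcO_P(\lambda)$, so (T2) holds with probability tending to one.

In the remaining case, Lemma~\ref{lem:mom}(a) gives $\tau=\mcO(M^{-1/(4\ell)})$. Equations \eqref{eq:tildeU} and \eqref{eq:U} then reduce to
\begin{equation}\label{eq:final}
U_j=D_j+U_j^0+o_P(1)\quad(2\le j\le\ell+1),\qquad\hat S=s+p+\mcO_P(n^{-1/2}).
\end{equation}

\emph{Step 4: The order.} Under $\mathrm H_0$, the exponential tail bound shows that (T1) has probability $\mcO(Me^{-c\log^2M})=o(1)$. Also, \eqref{eq:final} holds with $D_j=0$. By Chebyshev's inequality and Steps 1--3, the basic test satisfies
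\begin{equation}\label{eq:basic}
\P_{FA}+\P_{MD}\le\mcO(A^{-2})+o(1)\quad\text{uniformly over codewords with }\max_{2\le j\le\ell+1}|D_j|\ge2A .
\end{equation}
Choose $A$ so that the bound is below $(1-\epsilon)/2$ for large $n$. By Lemma~\ref{lem:mom}(a), \eqref{eq:basic} covers every codeword with $\tau\ge CM^{-1/(2\ell)}$, for a suitable $C$. If $L_n/L_n^*$ exceeded a large enough constant infinitely often, Lemma~\ref{lem:bob} would make Alice send such a codeword with probability tending to one along that subsequence. This contradicts covertness and proves (i).

\emph{Step 5: The constant.} Let $\gamma>0$ and $\theta>\theta_\epsilon$. Willie now also announces $\mathrm H_1$ when $U_\ell>\theta/2$. By \eqref{eq:final},
\[
\limsup\P_{FA}\le\E\,\Phi\big(-\theta/(2S^\ell)\big)+\mcO(A^{-2}).
\]
Consider codewords with $p\ge p_\theta$. Along a subsequence, either the basic test detects them with probability tending to one, or \eqref{eq:final} holds and all the $D_j$ are bounded. In the second case, $d_j=\mcO(M^{-1/2})=o(p^j)$ for $2\le j<\ell$; recall that $B$ is constant if $\ell>2$. Lemma~\ref{lem:mom}(b) then gives $\liminf D_\ell\ge\theta$. In both cases,
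\[
\limsup\P_{MD}\le\E\,\Phi\big(-\theta/(2S^\ell)\big).
\]
The two bounds sum to $1-\Psi(\theta)+\mcO(A^{-2})$, which is below $1-\epsilon$ for large $A$. By Lemma~\ref{lem:bob}, covertness forces $(1-\delta)L_n\le np_\theta/\sigma_b^2$ for all large $n$. Letting $\theta\downarrow\theta_\epsilon$ and $\delta\downarrow0$ proves (ii).

For (iii), Willie announces $\mathrm H_1$ if (T1) holds or $\hat S>s_++1$. Then $\P_{FA}\to0$. Step 1 and \eqref{eq:tildeU} with $j=1$ show that every codeword with $p\ge s_++2$ is detected with probability tending to one. Lemma~\ref{lem:bob} gives $L_n=\mcO(n)$.
\end{proof}

\begin{remark}[Vanishing uncertainty]
Let $\ell<\infty$, and let $S$ be uniform on $[s_0,s_0+\Delta_n]$ with $s_0>0$ and $0\le\Delta_n\le1$. The throughput is then
\[
\Theta\Big(\sqrt n+\min\big\{n\Delta_n,\ \sqrt n\,M^{(\ell-1)/(2\ell)}\big\}\Big).
\]
For the lower bound, \eqref{eq:exp} gives $M\,\E(\Lambda-1)^2\le\theta^2/s_0^{2\ell}+o(1)$ for all $p\le p_\theta$. So the first term of \eqref{eq:tri} is small when $\theta$ is small. Replacing $S$ by $S+p$ changes $\P_0$ by at most $p/\Delta_n$, and by at most $\sqrt n\,p/s_0$ by Pinsker's inequality. For the upper bound, add the rule $\hat S>s_0+\Delta_n+A/\sqrt n$ to the basic test and use \eqref{eq:final}. The case $\Delta_n=0$ is the square root law, as in \cite{ramtin}.
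\end{remark}

\subsection{Rayleigh, Nakagami, and Rician Fading}

\begin{corollary}\label{cor}
Under the model of Section~II, the throughput depends on Willie's fading law as follows.
\begin{itemize}
\item[(a)] For Rayleigh fading and any $B(n)\ge2$, it is asymptotic to
\begin{equation}\label{eq:ray}
L_n^*=\frac{\sqrt{\theta_\epsilon}}{\sigma_b^2}\Big(\frac{2(B+1)}{(B-1)^2}\Big)^{1/4}n^{3/4}.
\end{equation}
For $B=1$ it is $\Theta(n)$.
\item[(b)] For Nakagami-$m$ fading, it is $\Theta(n)$ if $B\le m$ and $\Theta(n^{3/4}B^{-1/4})$ if $B>m$.
\item[(c)] For Rician fading with factor $K$, it is $\Theta(n)$ if $B=1$. For fixed $B\ge2$, it is $\Theta(n^{1-1/(2\ell)})$, where $\ell$ is finite for every $K$ and tends to infinity with $K$. Moreover, $\ell=2$ if and only if $K<B-1+\sqrt{B(B-1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Under Nakagami-$m$ fading, $mX\sim\mathrm{Gamma}(m)$ and $\var X=1/m$. Thus $\ell=2$ if $B>m$. If $B<m$, take $R/m\sim\mathrm{Beta}(B,m-B)$, and if $B=m$, take $R=m$. In both cases $RX\sim\mathrm{Gamma}(B)$, so $\ell=\infty$. This proves (b). Part (a) is the case $m=1$, with $\gamma=B(B-1)$.

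Under Rician fading, $(K+1)X=|\sqrt K+G|^2$ with $G\sim\CN(0,1)$. For $B=1$, let $\beta_t$ be a complex Brownian motion with $\beta_1\sim\CN(0,1)$. Let $t_*<1$ be the first time at which $|\beta_t|^2=K(1-t)$. By the strong Markov property and rotational symmetry, $|\beta_1|^2$ has the law of $(1-t_*)|\sqrt K+G|^2$ with $G$ independent of $t_*$. So $R=(K+1)(1-t_*)$ gives $\ell=\infty$.

Let $B\ge2$. If $\ell$ were infinite, some $R$ would satisfy $RX\sim\mathrm{Gamma}(B)$, and hence $\P(RX\le t)=\mcO(t^B)$ as $t\to0$. But the density of $X$ is continuous and positive at zero, so
\[
\P(RX\le t)\ge\P(R\le2B)\,\P\big(X\le t/(2B)\big)\ge ct
\]
for small $t$. Hence $\ell<\infty$.

As $K\to\infty$, each $\mu_j$ tends to $(B)_j$. All Hankel determinants of the Gamma law are positive, so (F3) gives $\ell\to\infty$. The last claim follows from $\var X=(2K+1)/(K+1)^2$.
\end{proof}

\subsection{A Receiver Without Channel Knowledge}\label{sec:nc}

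So far Bob has known his fading while Willie has not. The next result shows that, for growing $B$, the gain over the square root law does not depend on this advantage.

\begin{theorem}\label{th:nc}
Suppose that both links have Rayleigh block fading with $B(n)\ge2$ and $M\to\infty$, and that Bob does not know $(g_k)$. The throughput is
\[
\Theta\big(\sqrt n\,\min\{B^{1/2},M^{1/4}\}\big).
\]
Its largest order is $n^{2/3}$, attained at $B=\Theta(n^{1/3})$.
\end{theorem}

\begin{proof}
Let $\psi(x)=x-\log(1+x)$, which is of order $\min(x,x^2)$ for $x>0$.

\emph{Lower bound.} Use the covert code of Theorem~\ref{th:ach}, in which $R_*=B$. The signal-to-noise ratio per block is $y=pB/\sigma_b^2=\Theta(B^{1/2}M^{-1/4})$, and $y\le B$ for large $n$. Bob gives each codeword the score
\[
\sum_kB\,|\langle\bv u_k,\bv V_k\rangle|^2/\|\bv V_k\|^2 .
\]
Let $\beta\sim\mathrm{Beta}(1,B-1)$. For a wrong codeword, the summands are i.i.d.\ copies of $B\beta$. This variable has mean one and moments $B^jj!/(B)_j\le j!$, so its moment generating function on $[0,1)$ is at most that of a unit exponential. By Chernoff's bound, the score exceeds $M(1+x)$ with probability at most $e^{-M\psi(x)}$.

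For the transmitted codeword, the summands are i.i.d.\ copies of $B(1+y)\beta/(1+y\beta)$. Their second moment is at most $2(1+y)^2$, and their mean is at least
\[
1+y\,\E\frac{B\beta(1-\beta)}{1+B\beta}\ge1+2c_0y .
\]
Here $c_0>0$ is absolute, because the expectation is positive for each $B\ge2$ and has a positive limit as $B\to\infty$. Since $M\min(1,y^2)\to\infty$, this score exceeds $M(1+c_0y)$ with probability tending to one. The union bound shows that $\frac12M\psi(c_0y)$ is achievable, and this has the stated order.

\emph{Upper bound.} Theorem~\ref{th:con} gives $L_n=\mcO(\sqrt n\,M^{1/4})$. For the other bound, note that
\[
\mcD(\bv f)=\sum_k\psi(r_k/\sigma_b^2)\le\frac1{2\sigma_b^4}\sum_kr_k^2 .
\]
In \eqref{eq:d2} we have $\E X^2=2$ and $B(B+1)p^2\le\frac3{2M}\sum_kr_k^2$. Hence $D_2\ge\sum_kr_k^2/(4B\sqrt M)$. If $L_n\ge CB\sqrt M=C\sqrt{nB}$ for a large constant $C$, Lemma~\ref{lem:bob} gives $D_2\ge2A$ with probability tending to one. By \eqref{eq:basic}, the code is then not covert.
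\end{proof}

\subsection{Temporally Correlated Rayleigh Fading}

We now drop the block structure. Willie observes $Z_i=h_if_i+\sqrt S\,N_i$ for $1\le i\le n$, where $(h_i)_{i\in\mathbb Z}$ is a stationary, circularly symmetric Gaussian process with unit variance. Its correlation $\rho_k=\E h_{i+k}\bar h_i$ may depend on $n$. Bob's fading is an independent copy, known to him. Define
\[
B_m=\frac1n\sum_{i,j=1}^n|\rho_{i-j}|^m,\qquad m=2,4 .
\]

\begin{theorem}\label{th:corr}
If $\liminf B_4>1$ and $B_2^2=o(nB_4)$, then the throughput is $\Theta(n^{3/4}B_4^{-1/4})$.
\end{theorem}

The two conditions take the place of $B\ge2$ and $M\to\infty$. They hold for Gauss--Markov fading, $\rho_k=e^{-|k|/B}$, and for Clarke's model, $\rho_k=J_0(k/B)$, whenever $1\le B=o(n)$. Indeed, in both models $B_4=\Theta(B)$ and $B_2=\mcO(B\log(n/B))$, and $\rho_1$ is bounded away from zero. Both therefore give $\Theta(n^{3/4}B^{-1/4})$.

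\begin{proof}
Let $\bv G$ and $\bv F$ be the $n\times n$ matrices with entries $|\rho_{i-j}|^2$ and $|\rho_{i-j}|^4$. Since $1\le B_4\le B_2$, the assumptions imply $B_2=o(n)$.

\emph{Lower bound.} Use the code of Theorem~\ref{th:ach} with blocks of length one, exponential $R$, and $p=\delta s_-(nB_4)^{-1/4}$. The transmitted symbols are then i.i.d.\ $\CN(0,p)$. The variance of $n^{-1}\sum_i|g_i|^2$ is $B_2/n\to0$, and $p\to0$. So the proof of \eqref{eq:rel} applies after conditioning on $(g_i)$. It remains to bound the first term of \eqref{eq:tri}.

Let $v=s+p$ and $Y_i=|h_i|^2-1$, so that $\bv Y$ has covariance $\bv G$. Given the fading, the $Z_i$ are independent with laws $\CN(0,v(1+a_i))$, where $a_i=pY_i/v$. Since $\E\,\bv Y^T\bv G\bv Y=nB_4$ and $\E Y_i^4=9$, the event
\[
\mathcal A=\Big\{\bv Y^T\bv G\bv Y\le AnB_4,\ \ \sum_iY_i^4\le An\Big\}
\]
has probability at least $1-10/A$. Choose $\delta$ so that $A\delta^4\le1/4$.

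Let $\Lambda$ be the density, relative to $\P_{0|v}$, of the part of $\P_{1|s}$ that arises from $\mathcal A$. With primes denoting an independent copy of the fading, a Gaussian integral gives
\[
\E\Lambda^2=\E\Big[\bv 1_{\mathcal A}\bv 1_{\mathcal A'}\prod_i(1-a_ia_i')^{-1}\Big]\le e^{A\delta^4}\,\E\big[\bv 1_{\mathcal A'}e^{\sum_ia_ia_i'}\big].
\]
Here we used $\sum_i(a_ia_i')^2\le A\delta^4$ on $\mathcal A\cap\mathcal A'$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

Given $\bv Y'$ in $\mathcal A'$, the sum $\sum_ia_ia_i'$ is a centered Hermitian form in $(h_i)$. It has the law of $\sum_j\nu_j(E_j-1)$, where the $E_j$ are independent unit exponentials and
\[
\sum_j\nu_j^2=(p/v)^4\,\bv Y'^T\bv G\bv Y'\le A\delta^4 .
\]
Its exponential moment is $\prod_je^{-\nu_j}/(1-\nu_j)\le e^{A\delta^4}$. Therefore
\[
2\,\TV(\P_{1|s},\P_{0|v})\le\frac{10}A+\Big(e^{2A\delta^4}-1+\frac{20}A\Big)^{1/2}.
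\]
This is arbitrarily small if we take $A$ large and then $\delta$ small.

\emph{Upper bound.} We begin with two matrix estimates. For $m=2,4$, the kernel $|\rho_{i-j}|^m$ is nonnegative and positive semidefinite on $\mathbb Z$. Denote its bilinear form by $\langle\cdot,\cdot\rangle_m$, and put $\bar B_m=\sum_{|k|<n}|\rho_k|^m\ge B_m$. The set $I=\{1-n,\dots,2n\}$ is a union of three intervals of length $n$, so $\langle\bv 1_I,\bv 1_I\rangle_m\le9nB_m$. For a nonnegative $\bv x\in\mathbb R^n$ with average $\bar x$, Cauchy--Schwarz gives
\[
(n\bar x\bar B_m)^2\le\langle\bv x,\bv 1_I\rangle_m^2\le9nB_m\langle\bv x,\bv x\rangle_m .
\]
Taking first $\bv x=\bv 1$ and then a general $\bv x$, we get
\begin{equation}\label{eq:toep}
\bar B_m\le3B_m,\qquad\bv x^T\bv F\bv x\ge n\bar x^2B_4/9 .
\end{equation}

Let $\bv J=\bv G+\alpha\bv I$, where the constant $\alpha\ge2$ is chosen below. Put $\bv b=\bv J\bv 1$ and $\omega=\bv 1^T\bv J\bv 1=n(B_2+\alpha)$. By \eqref{eq:toep}, $0\le b_i\le3\omega/n$. The matrix $\tilde{\bv J}=\bv J-\bv b\bv b^T/\omega$ satisfies $\tilde{\bv J}\bv 1=0$ and
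\[
\bv x^T\tilde{\bv J}\bv x=\min_u\,(\bv x-u\bv 1)^T\bv J(\bv x-u\bv 1).
\]
With $T_i=|Z_i|^2$, Willie computes
\[
U=\bv T^T\tilde{\bv J}\bv T-\frac{1+\alpha}2\sum_iT_i^2
\]
and announces $\mathrm H_1$ if $|U|>A\sqrt{nB_4}$.

Under $\mathrm H_0$ with $S=s$, put $\bar T_i=T_i-s$. Then
\[
U=\sum_{i\ne j}G_{ij}\bar T_i\bar T_j+(1+\alpha)\sum_i\big(\bar T_i^2-T_i^2/2\big)-(\bv b^T\bar{\bv T})^2/\omega .
\]
The first two terms are centered, with variances $\mcO(nB_4)$ and $\mcO(n)$. The subtracted term is nonnegative with mean $\mcO(B_2)$. Hence $\E|U|=\mcO(\sqrt{nB_4})$ and $\P_{FA}=\mcO(1/A)$.

Now fix a codeword with powers $p_i=|f_i|^2$ and average power $p$. The vector $\bv Z$ is Gaussian. Thus $\bv T$ has mean $s\bv 1+\bv p$ and covariance $\boldsymbol\Gamma$, where $\Gamma_{ii}=(s+p_i)^2=\E T_i^2/2$ and $\Gamma_{ij}=G_{ij}p_ip_j$ for $i\ne j$. It follows that
\begin{equation}\label{eq:EU}
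\E U=\bv p^T\tilde{\bv J}\bv p+\bv p^T(\bv F-\bv I)\bv p-\bv b^T\boldsymbol\Gamma\bv b/\omega .
\end{equation}
We have $\bv 1^T\boldsymbol\Gamma\bv 1\le2ns^2+\bv p^T\bv J\bv p$ and $\bv p^T\bv J\bv p\le\bv p^T\tilde{\bv J}\bv p+9\omega p^2$. So the subtracted term in \eqref{eq:EU} is at most
\[
\frac{9\omega}{n^2}\big(2ns^2+\bv p^T\tilde{\bv J}\bv p+9\omega p^2\big)=o\big(\sqrt{nB_4}+\bv p^T\tilde{\bv J}\bv p+np^2B_4\big).
\]

Write $\bv e=\bv p-p\bv 1$, and note that $\bv p^T\tilde{\bv J}\bv p\ge\alpha\|\bv e\|^2$. If $B_4\ge18$, then \eqref{eq:toep} gives
\[
\bv p^T(\bv F-\bv I)\bv p\ge np^2B_4/18-\|\bv e\|^2 .
\]
Otherwise, for large $n$, $1+c_1\le B_4<18$ with a constant $c_1>0$. Then $\|\bv F-\bv I\|\le54$ by \eqref{eq:toep}, and
\[
\bv p^T(\bv F-\bv I)\bv p\ge c_1np^2-108\,p\sqrt n\,\|\bv e\|-54\|\bv e\|^2\ge c_1np^2/2-C_1\|\bv e\|^2 ,
\]
where $C_1\geq1$ depends only on $c_1$. With $\alpha=2C_1$, both cases yield
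\[
\E U\ge c\,np^2B_4-o(\sqrt{nB_4}).
\]

The Carbery--Wright inequality \cite[Thm.~8]{cw} states that every real polynomial $U$ of degree at most four in a Gaussian vector satisfies
\[
\P(|U|\le t)\le C\big(t/\sqrt{\E U^2}\big)^{1/4},
\]
with an absolute constant $C$. Since $\sqrt{\E U^2}\ge\E U$, every codeword with $p\ge C_2(nB_4)^{-1/4}$ has $\P_{MD}=\mcO((A/C_2^2)^{1/4})$. Take $A$ large and then $C_2$ large. Lemma~\ref{lem:bob} gives $L_n=\mcO(n(nB_4)^{-1/4})$.
\end{proof}

\section{Numerical Evaluation}

This section evaluates the asymptotic formulas; it does not report simulations.

We first compare the optimal detector with a threshold test on the received power $\hat S$. For the codes of Theorem~\ref{th:ach}, $\hat S-S-p\to0$ in probability. A small constant $p$ is therefore covert against every such threshold test, whatever the fading law.

For example, let $S$ be uniform on $[0.9,1.1]$, let $\epsilon=0.1$, and take Rayleigh fading with $B=100$. The power detector permits any $p<0.02$ for all large $n$. For the optimal detector, $\theta_\epsilon\approx0.249$, and \eqref{eq:ray} gives $p_{\theta_\epsilon}\approx0.189\,n^{-1/4}$. At $n=10^8$ this is about $10$~dB below $0.02$, and the gap grows by $2.5$~dB with each tenfold increase in $n$. The suboptimality of the power detector observed in \cite{ramtin} thus changes the scaling law once the noise power is uncertain.

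Next, consider Rician fading with $B=2$. Here
\[
\mu_j=\frac{(j+1)(K+1)^j}{\sum_{i=0}^j\binom jiK^i/i!}.
\]
Table~\ref{tab} lists the signs of the determinants in (F3) and the resulting throughput. At $K=1+\sqrt2$, we have $\mu_2=\mu_1^2$, so matching two moments forces $R$ to be constant. Its third moment is then too small. This gives $\ell=3$ and $\gamma<0$, so the boundary case does occur.

\begin{table}[h]
\centering
\caption{Covert throughput under Rician fading with $B=2$.}
\label{tab}
\begin{tabular}{c|c|c|c}
Rice factor $K$ & Signs of $\mathcal H_2,\mathcal H_3,\dots$ & $\ell$ & Throughput\\ \hline
$0\le K<1+\sqrt2$ & $-$ & $2$ & $\Theta(n^{3/4})$\\
$1+\sqrt2$ & $0,\ +$ & $3$ & $\Theta(n^{5/6})$\\
$3$ & $+,\ +,\ -$ & $4$ & $\Theta(n^{7/8})$\\
$4$ & $+,\ +,\ +,\ +,\ -$ & $6$ & $\Theta(n^{11/12})$
\end{tabular}
\end{table}

\section{Conclusion}

We determined the covert throughput over a growing number of fading blocks against a single-antenna warden who knows neither his noise power nor the fading. When Bob knows his channel, the exponent is set by how many moments of Gaussian noise Alice can reproduce after fading. A positive rate is possible only if she can reproduce all of them. Otherwise, outside a boundary case, isotropic signaling with finitely many block energies is optimal to first order. For Rayleigh fading with blocks of length at least two, a positive rate is impossible, and the same holds under Gauss--Markov and Clarke correlation with coherence time $o(n)$.

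The constants remain open when $\gamma<0$, when $\ell=\infty$, and in Theorems~\ref{th:nc} and~\ref{th:corr}. It would also be useful to find the shortest key that suffices and to treat a warden with several antennas.

\begin{thebibliography}{99}
\bibitem{bash} B. A. Bash, D. Goeckel, and D. Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013.
\bibitem{tsb} M. Tahmasbi, A. Savard, and M. R. Bloch, ``Covert capacity of non-coherent Rayleigh-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.
\bibitem{qi} C. Qi and T. Koch, ``The covert capacity of noncoherent Rayleigh-fading channels under forward and reverse relative entropy constraints,'' arXiv:2612.42295.
\bibitem{ramtin} A. R. Ramtin, D. Goeckel, and D. Towsley, ``Fundamental scaling laws of covert communication in the presence of block fading,'' arXiv:2407.13898.
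\bibitem{tandra} R. Tandra and A. Sahai, ``SNR walls for signal detection,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, no.~1, 2008.
\bibitem{lee} S. Lee, R. J. Baxley, M. A. Weitnauer, and B. Walkenhorst, ``Achieving undetectable communication,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~9, no.~7, 2015.
\bibitem{he} B. He, S. Yan, X. Zhou, and V. K. N. Lau, ``On covert communication with noise uncertainty,'' \emph{IEEE Commun. Lett.}, vol.~21, no.~4, 2017.
\bibitem{sobers} T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, ``Covert communication in the presence of an uninformed jammer,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, no.~9, 2017.
\bibitem{hayashi} M. Hayashi and \'A. V\'azquez-Castro, ``Covert communication with Gaussian noise: From random access channel to point-to-point channel,'' arXiv:2310.15519.
\bibitem{goeckel16} D. Goeckel, B. Bash, S. Guha, and D. Towsley, ``Covert communications when the warden does not know the background noise power,'' \emph{IEEE Commun. Lett.}, vol.~20, no.~2, 2016.
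\bibitem{goeckel18} D. Goeckel, A. Sheikholeslami, T. Sobers, B. A. Bash, D. Towsley, and S. Guha, ``Covert communications in a dynamic interference environment,'' in \emph{Proc. IEEE SPAWC}, 2018.
\bibitem{lindsay} B. G. Lindsay, ``Moment matrices: Applications in mixtures,'' \emph{Ann. Statist.}, vol.~17, no.~2, 1989.
\bibitem{wuyang} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, no.~4, 2020.
\bibitem{wuverdu} Y. Wu and S. Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{neyman} J. Neyman, ``Smooth test for goodness of fit,'' \emph{Skand. Aktuarietidskr.}, vol.~20, 1937.
\bibitem{nita} G. M. Nita and D. E. Gary, ``The generalized spectral kurtosis estimator,'' \emph{Mon. Not. R. Astron. Soc. Lett.}, vol.~406, 2010.
\bibitem{tb} M. Tahmasbi and M. R. Bloch, ``First- and second-order asymptotics in covert communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.
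\bibitem{schmudgen} K. Schm\"udgen, \emph{The Moment Problem}. Springer, 2017.
\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, vol.~8, no.~3, 2001.
\end{thebibliography}

\end{document}
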